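\documentclass[preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\setlist[enumerate]{label=(\textit{\roman*})}

\begin{document}

\begin{frontmatter}

\title{\textsc{Conjugate Processes}:\\
An Elementary Proof of the Spectral Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A conjugate process is driven by a hidden stationary sequence of random
probability measures. Horta and Ziegelmann showed that the distribution
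functions of these measures can be expanded, almost surely, in bounded
c\`adl\`ag eigenfunctions of their covariance operator. We prove this theorem
from Fubini's theorem, bounded convergence and the elementary geometry of
Hilbert space. The proof invokes no Bochner integral, no spectral theorem and
no compactness argument, and it is valid for every finite reference measure.
The accompanying Laws of Large Numbers are derived from scalar variance
computations.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A quantity recorded throughout the day, such as an asset return, may keep one
marginal law while the day lasts and acquire another overnight. Horta and
Ziegelmann~\cite{HZ} model this by a sequence $\xi_0,\xi_1,\dots$ of random
probability measures and a real process $(X_\tau:\tau\ge0)$ such that
\begin{equation}\label{eq:model}
\Prob[X_\tau\in B\mid\xi_0,\xi_1,\dots]=\xi_t(B),\qquad \tau\in[t,t+1),
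\end{equation}
for all Borel sets $B$. They call the pair a \emph{conjugate process}. Their
central structural result, \cite[Theorem~2]{HZ}, expands the distribution
function of $\xi_t$ in deterministic, bounded, c\`adl\`ag functions with
uncorrelated random coefficients. Our purpose is to give a simpler proof of it.

Expansions of this type go back to Schmidt~\cite{Schmidt}, and their
probabilistic theory can be found in Bosq~\cite{Bosq} and in Hsing and
Eubank~\cite{HE}. The shortest earlier route known to us, which is the one taken
in~\cite{HZ}, has four stages. The random function is shown to be a strongly
measurable element of a Hilbert space. Its covariance operator is shown to be
trace class, hence compact. The spectral theorem for compact operators is
applied. Finally, the centered element is shown to be orthogonal to the null
space of that operator, for which Horta and Ziegelmann~\cite{HZ16} give a short
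argument. The recent treatment by Murphy~\cite{Murphy} relies instead on the
singular value decomposition of Hilbert--Schmidt operators, while Bay and
Croix~\cite{BC} construct the expansion of a Gaussian measure by successive
maximizations of the variance.

We keep the last stage and replace the first three. The random distribution
function is treated as a bounded function of two variables, so that Fubini's
theorem gives a pointwise formula for the covariance operator. The moments of
the coefficients and the regularity of the eigenfunctions are read off from this
formula. Completeness then takes one paragraph: if some variance were left in
directions orthogonal to the eigenfunctions, a sequence of directions maximizing
it would tend weakly to zero, and bounded convergence would force that variance
to vanish. No subsequence is extracted, no eigenfunction is constructed, and
there is no induction. The usual proof is also short once the theory of compact
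operators is granted; the simplification is that this paragraph does the work of
that theory.

The ingredients have precedents. That approximate eigenvectors tend weakly to
zero in the absence of a true eigenvector is the idea behind the criterion of
Weyl~\cite{Weyl} for the essential spectrum, and weak continuity of a quadratic
form is Hilbert's notion of complete continuity. That the eigenfunctions attached
to a random measure are primitives of signed measures appears in Carrizo
Vergara~\cite{CV} and, for point processes, in Picard et al.~\cite{PRRP}. Direct
second moment bounds for sample covariance operators, which we use for the limit
theorems, are standard; see Bosq~\cite{Bosq} and H\"ormann and
Kokoszka~\cite{HK}.

Section~\ref{sec:formalism} fixes notation and states the representation as
Theorem~\ref{thm:main}. Section~\ref{sec:inference} shows that working at a fixed
point $x$ also simplifies the Laws of Large Numbers and consistency theorems
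of~\cite{HZ}. Section~\ref{sec:example} gives an example concerning zero
eigenvalues. Appendix~\ref{sec:background} has two standard lemmas, used only for
Section~\ref{sec:inference}. The theorems are proved in
Appendix~\ref{sec:proofs}, where the proof of Theorem~\ref{thm:main} comes first
and can be read on its own.

\section{Formalism and spectral representation}\label{sec:formalism}

Let $M_1(\R)$ be the space of Borel probability measures on $\R$, with the
topology of weak convergence. As in~\cite{HZ}, there is one standing hypothesis.

\begin{description}
\item[Assumption S] \emph{The $M_1(\R)$--valued random sequence
$(\xi_t:t\ge0)$ is stationary.}
\end{description}

Let $\E\xi_0$ be the mean measure, defined by
$\int f\,d\E\xi_0=\E\int f\,d\xi_0$ for bounded continuous $f$. Put
\[
F_t(x):=\xi_t(-\infty,x],\qquad m(x):=\E\xi_0(-\infty,x],
\]
and $C_k(x,y):=\Cov(F_0(x),F_k(y))$.

Fix a nonzero finite Borel measure $\mu$ on $\R$, and write $\ip{\cdot}{\cdot}$
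and $\norm{\cdot}$ for the inner product and norm of the real space $L^2(\mu)$.
Recall that the countably many functions $\Ind_{[r,\infty)}$, $r\in\mathbb{Q}$,
span a dense subspace. In~\cite{HZ} the measure $\mu$ is a \emph{diffraction},
that is, it is equivalent to Lebesgue measure on an interval containing the
support of $\E\xi_0$. We shall not need this. A kernel and its integral operator
are denoted by the same letter:
\[
C_kh(x):=\int C_k(x,y)h(y)\,\mu(dy).
\]

For each positive eigenvalue of $C_0$ take any orthonormal basis of its
eigenspace. List all these functions as $\varphi_1,\varphi_2,\dots$, with
eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $d\le\infty$ be their
number. The proof will confirm that this ordering is possible and that $d$ is the
rank of $C_0$. If $d<\infty$, the list is continued, as far as the dimension of
$L^2(\mu)$ permits, with $\lambda_j=0$ and orthonormal $\varphi_j$ in the null
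space of $C_0$.

\begin{theorem}[{\cite[Theorem 2]{HZ}}]\label{thm:main}
Let $Z_{tj}:=\ip{F_t-m}{\varphi_j}$. For all $t$ and $j$,
\begin{enumerate}
\item $\E Z_{tj}=0$;
\item $\Var(Z_{tj})=\lambda_j$;
\item $\Cov(Z_{ti},Z_{tj})=0$ for $i\ne j$;
\item $\varphi_j$ is bounded and c\`adl\`ag if $\lambda_j>0$, and the
$\varphi_j$ with $\lambda_j=0$ can be chosen to be so.
\end{enumerate}
Moreover, with probability one,
\begin{equation}\label{eq:expansion}
F_t=m+\sum_j Z_{tj}\varphi_j\quad\text{in }L^2(\mu),\qquad t=0,1,\dots
\end{equation}
\end{theorem}

\begin{remark}
For $\lambda_j>0$, item (\textit{iv}) refers to the representative
$\lambda_j^{-1}C_0\varphi_j$, which is defined at every point. The statement
in~\cite{HZ} does not single out zero eigenvalues. For these a choice is
unavoidable, as Section~\ref{sec:example} shows. All other assertions hold for
every choice.
\end{remark}

\section{Inference}\label{sec:inference}

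Let $\Xi:=\sigma(\xi_0,\xi_1,\dots)$. In this section $(\xi_t,X_\tau)$ satisfies
\eqref{eq:model} and is \emph{cyclic--independent}: given $\Xi$, the blocks
$(X_\tau:\tau\in[t,t+1))$, $t\ge0$, are independent. We take $\mu(\R)=1$, since
rescaling $\mu$ only multiplies the errors below by constants. Let
$\widehat F_t$ be the empirical distribution function of the values of $X$ at
$q_t\ge1$ fixed times in $[t,t+1)$, and put
\[
\overline m:=\frac1n\sum_{t=1}^nF_t,\qquad
\widehat m:=\frac1n\sum_{t=1}^n\widehat F_t .
\]

\begin{theorem}[{\cite[Theorems 1 and 4]{HZ}}]\label{thm:lln}
One always has $\E\norm{\widehat m-\overline m}^2\le1/n$. In particular,
$\norm{\overline m-m}=O_\Prob(n^{-1/2})$ implies
$\norm{\widehat m-m}=O_\Prob(n^{-1/2})$. If
\begin{equation}\label{eq:ergodic}
\frac1n\sum_{t=1}^n\xi_t\to\E\xi_0\quad\text{in probability},
\end{equation}
then
\begin{enumerate}
\item $n^{-1}\sum_{t=1}^nf(X_{\tau_t})\to\E f(X_0)$ in probability, for all
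bounded continuous $f$ and all $\tau_t\in[t,t+1)$;
\item $\norm{\overline m-m}=o_\Prob(1)$ and $\norm{\widehat m-m}=o_\Prob(1)$.
\end{enumerate}
\end{theorem}

Averaging over $0\le t<n$ instead, as in \cite[Theorem~1]{HZ}, affects neither
hypothesis nor conclusion.

Now fix $p\ge1$, let $N:=n-p$, write $(g\otimes h)(x,y):=g(x)h(y)$, and define
\begin{gather*}
\widehat C_k:=\frac1N\sum_{t=1}^N
(\widehat F_t-\widehat m)\otimes(\widehat F_{t+k}-\widehat m),\\
R:=\sum_{k=1}^pC_kC_k^*,\qquad
\widehat R:=\sum_{k=1}^p\widehat C_k\widehat C_k^* .
\end{gather*}
These operators originate in Bathia et al.~\cite{BYZ}. List the eigenpairs
$(\theta_j,\psi_j)$ of $R$ and $(\widehat\theta_j,\widehat\psi_j)$ of
$\widehat R$ as was done for $C_0$, with signs such that
$\ip{\widehat\psi_j}{\psi_j}\ge0$. Put $M_k(x,y):=\E[F_0(x)F_k(y)]$.

For a sequence $(G_t)$ of random distribution functions, stationary or not, the
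strong mixing coefficient $\alpha(l)$ is the supremum of
$|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over all $t$, all $A\in\sigma(G_s:s\le t)$
and all $B\in\sigma(G_s:s\ge t+l)$.\footnote{These $\sigma$--fields may be
generated by the classes of the $G_s$ in $L^2(\mu)$. Indeed, $\mu$--almost every
$x$ has $\mu[x,x+1/k)>0$ for all $k$. At such $x$, right continuity makes
$G_s(x)$ the limit of the $\mu$--averages of $G_s$ over these intervals, hence a
measurable function of the class. Only these $x$ are needed.}

\begin{theorem}[{cf.\ \cite[Theorems 5 and 6]{HZ}}]\label{thm:consistency}
Consider the errors
\[
\norm{\widehat R-R}_{HS},\qquad \sup_j|\widehat\theta_j-\theta_j|,\qquad
\norm{\widehat\psi_j-\psi_j},
\]
the last for any $j$ such that $\theta_j$ is a simple positive eigenvalue.
\begin{enumerate}
\item They are $o_\Prob(1)$ if \eqref{eq:ergodic} holds and, for $1\le k\le p$,
one has $n^{-1}\sum_{t=1}^nF_t\otimes F_{t+k}\to M_k$ in $L^2(\mu\otimes\mu)$,
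in probability.
\item They are $O_\Prob(n^{-1/2})$ if $\sum_l\alpha(l)<\infty$ for either one of
the sequences $(\widehat F_t)$ and $(F_t)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The hypothesis of \cite[Theorem~6]{HZ} is $\sum_l l\,\Psi^{1/2}(l)<\infty$, where
$\Psi(l)$ is the $\psi$--mixing coefficient of $(\widehat F_t)$. This is the same
supremum as $\alpha(l)$ with each term divided by $\Prob(A)\Prob(B)$. Thus
$\alpha\le\Psi$, and item (\textit{ii}) contains that theorem. Horta and
Ziegelmann~\cite{HZmix} move the $\psi$--mixing hypothesis to $(\xi_t)$ under an
extra condition on the conditional law of each block; item (\textit{ii}) does
not need that condition. The proofs in~\cite{HZ} call on conditional Laws of
Large Numbers, a Hoeffding inequality in Hilbert space, and
\cite[Theorem~1]{BYZ}. Here each is replaced by the variance of a sum of bounded
real random variables.
\end{remark}

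\section{An example}\label{sec:example}

Let each $\xi_t$ be the point mass at $0$ or at $1$ with equal probabilities, and
let $\mu$ be Lebesgue measure on $[0,1]$, which is a diffraction. Then
$F_t-m=\pm\frac12\Ind_{[0,1)}$, so $d=1$, $\lambda_1=1/4$ and
$\varphi_1=\Ind_{[0,1)}$. The null space of $C_0$ consists of all functions with
integral zero. It contains $1+\log x$, which has norm one and is therefore an
admissible $\varphi_2$, but has no bounded representative. Hence item
(\textit{iv}) of Theorem~\ref{thm:main} cannot hold for arbitrary eigenfunctions
with eigenvalue zero.

\begin{appendices}
\numberwithin{equation}{section}

\section{Some background}\label{sec:background}

Neither lemma is used for Theorem~\ref{thm:main}. The first rests on a covariance
inequality of Ibragimov~\cite{Ibragimov}. The second consists of Weyl's
eigenvalue inequality and a standard eigenvector bound; see
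Bosq~\cite[Lemmas~4.2 and~4.3]{Bosq}.

\begin{lemma}\label{lem:mixing}
Let $U_t$ be a $[0,1]$--valued measurable function of $G_t,\dots,G_{t+p}$. Then
\[
\Var\Big(\frac1n\sum_{t=1}^nU_t\Big)\le
\frac1n\Big(2p+1+2\sum_{l\ge1}\alpha(l)\Big).
\]
\end{lemma}

\begin{proof}
Writing $U_t=\int_0^1\Ind_{[U_t>u]}\,du$ gives
$|\Cov(U_t,U_{t+p+l})|\le\alpha(l)$ for $l\ge1$. Bound the remaining covariances
by $1$ and sum.
\end{proof}

\begin{lemma}\label{lem:perturbation}
Let $R=\sum_j\theta_j\,\psi_j\otimes\psi_j$ and
$\widehat R=\sum_j\widehat\theta_j\,\widehat\psi_j\otimes\widehat\psi_j$, with
orthonormal eigenfunctions and nonnegative, non--increasing, summable
eigenvalues. Put $\delta:=\norm{\widehat R-R}_{HS}$. Then
$|\widehat\theta_j-\theta_j|\le\delta$ for all $j$. If the distance $\gamma_j$
from $\theta_j$ to $\{0\}\cup\{\theta_i:i\neq j\}$ is positive and
$c:=\ip{\widehat\psi_j}{\psi_j}\ge0$, then
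$\norm{\widehat\psi_j-\psi_j}^2\le8\delta^2/\gamma_j^2$.
\end{lemma}

\begin{proof}
The span of $\widehat\psi_1,\dots,\widehat\psi_j$ contains a unit vector $h$
orthogonal to $\psi_1,\dots,\psi_{j-1}$. Hence
$\widehat\theta_j\le\ip{\widehat Rh}{h}\le\ip{Rh}{h}+\delta\le\theta_j+\delta$,
and the roles of $R$ and $\widehat R$ can be exchanged. Next,
\[
\gamma_j\sqrt{1-c^2}\le\norm{R\widehat\psi_j-\theta_j\widehat\psi_j}
\le\delta+|\widehat\theta_j-\theta_j|\le2\delta,
\]
while $\norm{\widehat\psi_j-\psi_j}^2=2(1-c)\le2(1-c^2)$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are countably many $t$, so fix one and put $Y:=F_t-m$. Note that
$|Y|\le1$.

\emph{Moments.} The indicator of $(-\infty,x]$ is a decreasing limit of bounded
continuous functions, so $F_t(x)$ is a random variable with mean $m(x)$. Since
$Y(x)=\lim_kY(\lceil kx\rceil/k)$ by right continuity, $Y$ is jointly measurable
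in $(\omega,x)$. By stationarity, $C_0(x,y)=\E[Y(x)Y(y)]$. For
$g,h\in L^2(\mu)\subset L^1(\mu)$ and all $x$, Fubini's theorem now gives
$\E\ip{Y}{h}=0$ and
\begin{equation}\label{eq:key}
C_0h(x)=\E\big[\ip{Y}{h}F_t(x)\big],\qquad
\ip{C_0h}{g}=\E\big[\ip{Y}{h}\ip{Y}{g}\big].
\end{equation}
Thus $C_0$ is symmetric, and its distinct eigenspaces are orthogonal. Taking
$h=\varphi_j$ and $g=\varphi_i$ proves (\textit{i})--(\textit{iii}). Bessel's
inequality gives $\sum_j\lambda_j\le\E\norm{Y}^2\le\mu(\R)$, which justifies the
ordering of the eigenvalues.

\emph{Expansion.} Let $V:=\{\varphi_j:\lambda_j>0\}^\perp$. By symmetry $C_0$
maps $V$ into itself, and by construction it has no positive eigenvalue there.
Let $\lambda\le\mu(\R)$ be the supremum of $\ip{C_0h}{h}$ over the unit ball of
$V$, and take $h_n$ in that ball with $\ip{C_0h_n}{h_n}\to\lambda$. Suppose that
$\lambda>0$. Then $T:=\lambda I-C_0$ is symmetric, nonnegative and injective on
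$V$. Its range is dense in $V$, because a vector $v\in V$ orthogonal to $TV$
satisfies $Tv=0$. For $g\in V$, the Cauchy--Schwarz inequality for the form
$\ip{T\cdot}{\cdot}$ gives
\[
\ip{Tg}{h_n}^2\le\ip{Tg}{g}\ip{Th_n}{h_n}
\le\ip{Tg}{g}\big(\lambda-\ip{C_0h_n}{h_n}\big)\to0 .
\]
As $(h_n)$ is bounded, $\ip{f}{h_n}\to0$ for all $f\in V$, and trivially for all
$f\perp V$. Hence $\ip{Y}{h_n}\to0$ at every $\omega$. Since
$\ip{Y}{h_n}^2\le\mu(\R)$, bounded convergence yields
\[
\lambda=\lim_n\E\ip{Y}{h_n}^2=0,
\]
a contradiction. So $\lambda=0$, which means that $\ip{Y}{h}=0$ almost surely
for each $h\in V$. Apply this to the orthogonal projections $v_r$ of
$\Ind_{[r,\infty)}$, $r\in\mathbb{Q}$, onto $V$. They are countably many and
span a dense subspace of $V$, so $Y\perp V$ almost surely. That is, $Y$ lies in
the closed span of $\{\varphi_j:\lambda_j>0\}$, which is \eqref{eq:expansion}. By
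\eqref{eq:key}, $C_0$ vanishes on $V$; in particular its rank is $d$.

\emph{Regularity.} If $\lambda_j>0$, the first identity in \eqref{eq:key} reads
\[
\lambda_j\varphi_j(x)=\E\big[Z_{tj}^+F_t(x)\big]-\E\big[Z_{tj}^-F_t(x)\big].
\]
Both terms are bounded and nondecreasing in $x$, and right continuous by bounded
convergence. Hence $\varphi_j$ is bounded and c\`adl\`ag. If $d<\infty$, the same
is then true of each $v_r$, which is a linear combination of
$\Ind_{[r,\infty)},\varphi_1,\dots,\varphi_d$. The Gram--Schmidt procedure applied
to the $v_r$ supplies the remaining $\varphi_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
Fix $x$. The variables $\widehat F_t(x)-F_t(x)$ are bounded by $1$. Given $\Xi$
they are independent and, by \eqref{eq:model}, centered. They are therefore
orthogonal in $L^2(\Prob)$, and $\E(\widehat m(x)-\overline m(x))^2\le1/n$.
Integration in $x$ gives the first assertion, and Markov's inequality gives the
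second.

For the same reason the uniformly bounded variables
$f(X_{\tau_t})-\int f\,d\xi_t$ are orthogonal, so their averages tend to zero in
$L^2(\Prob)$. By \eqref{eq:ergodic}, the averages of $\int f\,d\xi_t$ tend in
probability to $\int f\,d\E\xi_0=\E f(X_0)$. This proves (\textit{i}).

The map $\nu\mapsto\nu(-\infty,x]$ is an infimum of continuous functions on
$M_1(\R)$, hence upper semicontinuous. With $D_n:=\overline m(x)-m(x)$, it follows
from \eqref{eq:ergodic} that $D_n^+\to0$ in probability. Since $|D_n|\le1$ and
$\E D_n=0$,
\[
\E D_n^2\le\E|D_n|=2\,\E D_n^+\to0 .
\]
Bounded convergence in $x$ gives $\E\norm{\overline m-m}^2\to0$. Together with
the first assertion, this proves (\textit{ii}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Norms of kernels are taken in $L^2(\mu\otimes\mu)$, so they are Hilbert--Schmidt
norms. For $1\le k\le p$ let
\[
A_k:=\frac1N\sum_{t=1}^NF_t\otimes F_{t+k},\qquad
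\widehat A_k:=\frac1N\sum_{t=1}^N\widehat F_t\otimes\widehat F_{t+k}.
\]
Fix $x,y$ and put $D_t:=\widehat F_t(x)\widehat F_{t+k}(y)-F_t(x)F_{t+k}(y)$. Then
$|D_t|\le1$. Cyclic independence gives $\E[D_t\mid\Xi]=0$, and also
$\E D_sD_t=0$ unless $|s-t|\in\{0,k\}$. Hence
\begin{equation}\label{eq:noise}
\E\norm{\widehat A_k-A_k}^2\le3/N .
\end{equation}

We claim that $\norm{\widehat m-m}$ and $\norm{\widehat A_k-M_k}$ have the
asserted order. In case (\textit{i}) this follows from Theorem~\ref{thm:lln} and
\eqref{eq:noise}. In case (\textit{ii}) let $(G_t)$ be the mixing sequence. For
both choices, $G_t(x)$ has mean $m(x)$ and $G_t(x)G_{t+k}(y)$ has mean
$M_k(x,y)$. Apply Lemma~\ref{lem:mixing} to these variables and integrate in
$x,y$. If $G_t=\widehat F_t$, this proves the claim. If $G_t=F_t$, it shows that
$\norm{\overline m-m}$ and $\norm{A_k-M_k}$ are $O_\Prob(n^{-1/2})$, and the claim
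follows again from Theorem~\ref{thm:lln} and \eqref{eq:noise}.

An average of $N$ of the $n$ functions $\widehat F_1,\dots,\widehat F_n$ differs
from $\widehat m$ by at most $p/n$ at every point. Expanding the product in
$\widehat C_k$ therefore gives
$|\widehat C_k-(\widehat A_k-\widehat m\otimes\widehat m)|\le2p/n$. As
$C_k=M_k-m\otimes m$,
\[
\norm{\widehat C_k-C_k}\le\norm{\widehat A_k-M_k}+2\norm{\widehat m-m}+2p/n .
\]
The kernels $C_k$ and $\widehat C_k$ are bounded by $1$, so
\[
\norm{\widehat R-R}_{HS}
\le\sum_{k=1}^p\big(\norm{\widehat C_k}+\norm{C_k}\big)\norm{\widehat C_k-C_k}
\le2\sum_{k=1}^p\norm{\widehat C_k-C_k}.
\]
This settles the first error. The operators $R$ and $\widehat R$ are nonnegative
and trace class, so by the spectral theorem they have the form required in
Lemma~\ref{lem:perturbation}. That lemma bounds the other two errors by constant
multiples of the first.
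\end{proof}

\end{appendices}

\end{document}
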